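# A Short Proof of the Asymptotic Representation of a Location Estimator in Censored Location-Scale Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)+\sigma(X)\varepsilon$, with $\varepsilon$ independent of the covariate $X$, and suppose that $Y$ is randomly right censored. Heuchenne and Van Keilegom (2005) estimated a truncated $L$-functional of the law of $Y$ given $X=x$ through the Kaplan–Meier estimator of nonparametric residuals. They obtained a uniform rate, an i.i.d. representation and asymptotic normality.

We give a short proof of these three results under the same smoothness, moment and bandwidth conditions. It quotes four results of Van Keilegom and Akritas (1999), all of which the original proof also uses. A single truncation replaces the $U$-statistic expansions and the equicontinuity argument, and gives an explicit rate for the remainder. Our reduction to the preliminary kernel estimators is uniform over the whole covariate interval. The three results themselves are stated at points whose kernel window lies in that interval, because the original statements can fail at its endpoints, as we show by an example.

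KEY WORDS: Asymptotic representation; Kaplan–Meier integral; $L$-functional; Nonparametric regression; Right censoring; Truncation.

## 1 Introduction

Let $Y$ be a response, $X$ a real covariate and $C$ a censoring time that is independent of $Y$ given $X$. The data are $n$ independent copies $(X_i,Z_i,\Delta_i)$ of $(X,Z,\Delta)$, with $Z=Y\wedge C$ and $\Delta=I(Y\le C)$. We work in the model

$$Y=m(X)+\sigma(X)\varepsilon,\qquad \varepsilon\text{ independent of }X. \tag{1.1}$$

Writing $F(y|x)=P(Y\le y|X=x)$, we take as location function

$$m(x)=c_0\int_0^1F^{-1}(s|x)J(s)\,ds+\sum_{j=1}^kc_jF^{-1}(s_j|x), \tag{1.2}$$

where $J$ is a probability density on $[0,1]$ and $c_0+\dots+c_k=1$. The conditional mean and the conditional quantiles are of this form.

Beran (1981) introduced a kernel estimator of $F(\cdot|x)$, which cannot recover the right tail where censoring is heavy. Van Keilegom and Akritas (1999), hereafter VKA, used (1.1) to pool tail information over the covariate, by computing a Kaplan–Meier estimator $\hat F_e$ from standardized residuals. Heuchenne and Van Keilegom (2005), hereafter HVK, inserted this estimator in a truncated version of (1.2). Their main theorem represents the resulting estimation error as a kernel-weighted sum of independent variables.

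The difficulty in that theorem is an integral of the type $\int_{-\infty}^TtJ(\hat F_e(t))\,d\hat F_e(t)$, whose error must be shown to be smaller than that of the individual residuals. The limit theory for Kaplan–Meier integrals (Stute, 1995; Akritas, 2000) concerns independent observations and does not cover it. Nor does the uniform rate of $\hat F_e$ obtained by VKA suffice, since the integrand is unbounded.

HVK treat the integral in three lemmas. They replace censored residuals by conditional expectations, linearize in the preliminary estimators, apply Hoeffding decompositions to two double sums, and control random truncation points by an equicontinuity argument. They also use a lemma from an earlier paper of theirs and the quantile theorem of Doss and Gill (1992). We know of no other proof.

None of these steps is needed here. We cut the integral at a point $-M$. To the right of the cut, the uniform rate of $\hat F_e$ bounds the error by $O_P(Mn^{-1/2})$. To the left, we compare each residual with the true error in absolute value, without looking for cancellation. A second moment then gives $O_P(a_n/M+n^{-1/2})$, where $a_n$ is the bandwidth. Balancing the two bounds yields

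$$a_n^{1/2}n^{-1/4}=(na_n^4)^{1/4}(na_n)^{-1/2}. \tag{1.3}$$

This is $o((na_n)^{-1/2})$ exactly when $na_n^4\to0$, which is one of the bandwidth conditions of HVK.

The decomposition (2.3) below underlies the proof of HVK as well. Truncation at a growing level is classical, and so is writing a Kaplan–Meier integral as a weighted sum over the uncensored observations (see, e.g., Stute, 1995). Our contribution is to show that these devices are enough.

Section 2 defines the estimator and Section 3 states the results. The assumptions, the results quoted from VKA and the proofs are in the Appendix.

## 2 Notations and description of the estimator

Let $X$ have density $f_X$ and support $R_X$. Put $H(y|x)=P(Z\le y|X=x)$ and $H_\delta(y|x)=P(Z\le y,\Delta=\delta|X=x)$. Densities are written in lower case, and $G^{-1}(s)=\inf\{y:G(y)\ge s\}$, with $\inf\emptyset=\infty$.

Take a score function $L$ that vanishes in the tails, and define the preliminary location and scale by

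$$m^0(x)=\int_0^1F^{-1}(s|x)L(s)\,ds,\qquad \sigma^0(x)^2=\int_0^1F^{-1}(s|x)^2L(s)\,ds-m^0(x)^2 .$$

Their estimators $\hat m^0$ and $\hat\sigma^0$ are obtained on replacing $F(\cdot|x)$ by Beran's estimator

$$\tilde F(y|x)=1-\prod_{Z_i\le y,\ \Delta_i=1}\Big\{1-\frac{W_i(x)}{\sum_jI(Z_j\ge Z_i)W_j(x)}\Big\},\qquad W_i(x)=\frac{K_a(x-X_i)}{\sum_jK_a(x-X_j)},$$

where $K$ is a kernel and $K_a(u)=a_n^{-1}K(u/a_n)$.

By (1.1), the error $\varepsilon^0=(Y-m^0(X))/\sigma^0(X)$ is independent of $X$. Call its distribution function $F_e$. The true and estimated residuals are

$$E_i=\frac{Z_i-m^0(X_i)}{\sigma^0(X_i)},\qquad \hat E_i=\frac{Z_i-\hat m^0(X_i)}{\hat\sigma^0(X_i)}.$$

Let $H_e(t)=P(E_1\le t)$ and $H_{e1}(t)=P(E_1\le t,\Delta_1=1)$, with conditional versions $H_e(t|x)$ and $H_{e1}(t|x)$. Let $\hat H_e$ be the empirical distribution function of the $\hat E_i$, and $\hat F_e$ the Kaplan–Meier estimator computed from the pairs $(\hat E_i,\Delta_i)$.

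Fix $T$ with $H_e(T)<1$ and set $T_x=m^0(x)+T\sigma^0(x)$. The truncated version of (1.2) is

$$m^T(x)=c_0\int_{-\infty}^{T_x}yJ(F(y|x))\,dF(y|x)+\sum_{j=1}^kc_j\{F^{-1}(s_j|x)\wedge T_x\}. \tag{2.1}$$

The estimator $\hat m^T(x)$ of HVK is (2.1) with $F(y|x)$ replaced by $\hat F_e((y-\hat m^0(x))/\hat\sigma^0(x))$ and $T_x$ replaced by $\hat m^0(x)+T\hat\sigma^0(x)$.

To separate the quantities that do not depend on $x$, let

$$\begin{aligned}\mu(t)&=\int_{-\infty}^tJ(F_e)\,dF_e,& q_j&=F_e^{-1}(s_j)\wedge T,\\ \alpha&=c_0\mu(T)+\sum_{j=1}^kc_j,\qquad& \beta&=c_0\int_{-\infty}^Tt\,d\mu(t)+\sum_{j=1}^kc_jq_j.\end{aligned} \tag{2.2}$$

Define $\hat\mu,\hat q_j,\hat\alpha,\hat\beta$ in the same way from $\hat F_e$. An affine change of variable in (2.1) gives, whenever $\hat\sigma^0(x)>0$,

$$m^T(x)=\alpha m^0(x)+\beta\sigma^0(x),\qquad \hat m^T(x)=\hat\alpha\hat m^0(x)+\hat\beta\hat\sigma^0(x). \tag{2.3}$$

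Finally, with $K$ supported in $[-\kappa,\kappa]$, put

$$R_{X,n}=\{x:[x-\kappa a_n,x+\kappa a_n]\subset R_X\}.$$

Every interior point of $R_X$ belongs to $R_{X,n}$ for large $n$.

## 3 Asymptotic results

The three theorems are numbered as in HVK, and the second is the main one. The assumptions and the function $B$ are specified in the Appendix.

**Theorem 3.1** *Under (A1)–(A6),*

$$\sup_{x\in R_{X,n}}|\hat m^T(x)-m^T(x)|=O_P\big((na_n)^{-1/2}(\log a_n^{-1})^{1/2}\big).$$

**Theorem 3.2** *Under (A1)–(A7),*

$$\hat m^T(x)-m^T(x)=n^{-1}\sum_{i=1}^nK_a(x-X_i)B(Z_i,\Delta_i|x)+R_n(x),$$

*with* $\sup_{x\in R_{X,n}}|R_n(x)|=O_P(a_n^{1/2}n^{-1/4})=o_P((na_n)^{-1/2})$.

**Theorem 3.3** *Under (A1)–(A7), for every interior point $x$ of $R_X$,*

$$(na_n)^{1/2}\{\hat m^T(x)-m^T(x)\}\xrightarrow{d}N(0,s^2(x)),$$

*with* $s^2(x)=f_X(x)\,\mathbb E[B^2(Z,\Delta|x)\,|\,X=x]\int K^2(u)\,du$.

All three follow from one reduction, which holds up to the endpoints.

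**Proposition 3.4** *Under (A1)–(A6),*

$$\sup_{x\in R_X}\big|\hat m^T(x)-m^T(x)-\alpha\{\hat m^0(x)-m^0(x)\}-\beta\{\hat\sigma^0(x)-\sigma^0(x)\}\big|=O_P(a_n^{1/2}n^{-1/4}).$$

**Remark 3.5** HVK state their theorems for all $x\in R_X$. In our proofs of Theorems 3.1 and 3.2, the set $R_{X,n}$ enters only through the quoted properties (V3) and (V4) of $\hat m^0$ and $\hat\sigma^0$. If these are quoted on all of $R_X$, as in HVK, the same proofs give the statements on all of $R_X$.

We do not state them that way because Nadaraya–Watson weights have a well-known bias of order $a_n$ at the boundary (see, e.g., Fan, 1992). The example at the end of the Appendix satisfies all the assumptions, and in it (V3), (V4) and all three conclusions fail at an endpoint. A boundary restriction is therefore a necessary correction to the original statements.

**Remark 3.6** Conditions (A1)–(A6) are those of Theorem 3.1 of HVK, and (A7) collects what they add for the other two theorems. No argument below uses (A7). We retain it only so that (V4) is quoted under the same hypotheses as in HVK.

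## Appendix: Proofs of main results

The representation involves the following functions:

$$\xi(z,\delta,y|x)=(1-F(y|x))\Big\{\frac{I(z\le y,\delta=1)}{1-H(z|x)}-\int_{-\infty}^{y\wedge z}\frac{dH_1(s|x)}{(1-H(s|x))^2}\Big\},$$

$$\eta(z,\delta|x)=\frac1{\sigma^0(x)}\int\xi(z,\delta,v|x)L(F(v|x))\,dv,$$

$$\zeta(z,\delta|x)=\frac1{\sigma^0(x)}\int\xi(z,\delta,v|x)L(F(v|x))\frac{v-m^0(x)}{\sigma^0(x)}\,dv,$$

$$B(z,\delta|x)=-\frac{\sigma^0(x)}{f_X(x)}\{\alpha\,\eta(z,\delta|x)+\beta\,\zeta(z,\delta|x)\}.$$

Substituting $s=F_e(t)$ in (2.2) shows that this is the function $B$ of HVK.

Let $\tilde T_x$ be points with $\inf_{x\in R_X}\{1-H(\tilde T_x|x)\}>0$. The assumptions are as follows.

**(A1)** $na_n^4\to0$, and $na_n^{3+2\gamma}/\log a_n^{-1}\to\infty$ for some $0<\gamma<1/2$. (HVK leave the positivity of $\gamma$ implicit.) The set $R_X$ is a compact interval. The kernel $K$ is a compactly supported $C^2$ density with mean zero.

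**(A2)** $L$ is a $C^2$ density on $[0,1]$ that vanishes outside an interval $[s_a,s_b]$. Moreover $s_b\le\inf_xF(\tilde T_x|x)$ and $\inf_x\inf_{s_a\le s\le s_b}f(F^{-1}(s|x)|x)>0$.

**(A3)** $f_X$, $m^0$ and $\sigma^0$ are $C^2$ on $R_X$, and $f_X$ and $\sigma^0$ are bounded away from zero there. Also $\mathbb E(\varepsilon^0)^2<\infty$ and $\mathbb E|E_1|<\infty$.

**(A4)** $\eta$ and $\zeta$ are $C^2$ in $x$. Their first two $x$-derivatives are bounded uniformly over $x\in R_X$, $z<\tilde T_x$ and $\delta$.

**(A5)** Every partial derivative in $(x,y)$ of order one, two or three of $H(y|x)$, $H_1(y|x)$, $H_e(y|x)$ and $H_{e1}(y|x)$ is continuous, and its product with $y^2$ is bounded.

**(A6)** $J$ is a $C^1$ density on $[0,1]$. There are $\underline s<F_e(T)$ and $\overline s$ such that $0<\underline s<s_j<\overline s<1$ for all $j$ and, with $Q=[\underline s,\overline s\wedge F_e(T)]$,
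$$\lambda:=\inf_{s\in Q}f_e(F_e^{-1}(s))>0 .$$

**(A7)** $m^0$, $\sigma^0$ and $J$ are $C^3$, and $t^3f_e''(t)$ is bounded. The density of $X$ given $(Z,\Delta)$ and its first two $x$-derivatives are uniformly bounded.

We quote the following from VKA, in forms no stronger than those used by HVK. Write $e_n(x)=|\hat m^0(x)-m^0(x)|+|\hat\sigma^0(x)-\sigma^0(x)|$ and $\|u\|_T=\sup_{t\le T}|u(t)|$. Under (A1)–(A6):

**(V1)** $\sup_{x\in R_X}e_n(x)=O_P(a_n)$.

**(V2)** $D_n:=\|\hat F_e-F_e\|_T=O_P(n^{-1/2})$.

**(V3)** $\sup_{x\in R_{X,n}}e_n(x)=O_P((na_n)^{-1/2}(\log a_n^{-1})^{1/2})$.

Under (A1)–(A7):

**(V4)** Uniformly in $x\in R_{X,n}$,
$$\begin{pmatrix}\hat m^0(x)-m^0(x)\\ \hat\sigma^0(x)-\sigma^0(x)\end{pmatrix}=-\frac{\sigma^0(x)}{nf_X(x)}\sum_{i=1}^nK_a(x-X_i)\begin{pmatrix}\eta(Z_i,\Delta_i|x)\\ \zeta(Z_i,\Delta_i|x)\end{pmatrix}+O_P\Big(\Big(\frac{\log n}{na_n}\Big)^{3/4}\Big).$$

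Here (V1) and (V3) are weakenings of Proposition 4.5 of VKA, (V2) comes from their Corollary 3.2, and (V4) from their Propositions 4.8 and 4.9. These forms leave room for the boundary bias of Remark 3.5. That bias is of order $a_n$, as (V1) permits. It concerns a proportion of order $a_n$ of the residuals, and $a_n^2=o(n^{-1/2})$, in agreement with (V2).

We need one elementary consequence of the assumptions. The error $\varepsilon^0$ is independent of $(X,C)$, and hence of the standardized censoring time. The usual hazard identity therefore holds. Together with (A5), it shows that $F_e$ is $C^1$ on $(-\infty,T]$ and that

$$f_e=\frac{1-F_e}{1-H_e}\,h_{e1}\le\frac{h_e}{1-H_e(T)}\ \text{ on }(-\infty,T],\qquad \sup_{t\in\mathbb R}(1+|t|)h_e(t)<\infty. \tag{A.1}$$

The first lemma deals with the parts of (2.2) that are controlled by $D_n$ alone.

**Lemma A.1** *Under (A1)–(A6), $\|\hat\mu-\mu\|_T=O_P(n^{-1/2})$ and $\hat q_j-q_j=O_P(n^{-1/2})$ for each $j$.*

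**Proof.** Integration by parts gives, for $t\le T$,

$$\hat\mu(t)-\mu(t)=\int_{-\infty}^t\{J(\hat F_e)-J(F_e)\}\,d\hat F_e+J(F_e(t))(\hat F_e-F_e)(t)-\int_{-\infty}^t(\hat F_e-F_e)J'(F_e)\,dF_e .$$

Hence $\|\hat\mu-\mu\|_T\le(\sup|J|+2\sup|J'|)D_n$.

Next, let $t$ lie strictly between $q_j$ and $\hat q_j$. Then $t<T$ and $s_j$ lies between $F_e(t)$ and $\hat F_e(t)$, so $|F_e(t)-s_j|\le D_n$. If $D_n<\min(s_j-\underline s,\overline s-s_j)$, this gives $F_e(t)\in Q$. By (A6), the $C^1$ function $F_e$ has no flat piece at a level in $Q$, so $f_e(t)\ge\lambda$. Integrating over these $t$ gives $\lambda|\hat q_j-q_j|\le2D_n$. Both claims now follow from (V2). ∎

The second lemma is the truncation argument.

**Lemma A.2** *Under (A1)–(A6),*

$$\int_{-\infty}^Tt\,d(\hat\mu-\mu)(t)=O_P(a_n^{1/2}n^{-1/4}).$$

**Proof.** Let $M=(na_n^2)^{1/4}$, which tends to infinity, and take $n$ so large that $M>\max(2,|T|)$. Put $g(t)=\max(-M-t,0)$, so that $0\le g(t)\le|t|$. For $t\le T$,

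$$t=T-\int_{-M}^TI(t\le s)\,ds-g(t).$$

Integrating against $\hat\mu-\mu$ and using Lemma A.1, we obtain

$$\int_{-\infty}^Tt\,d(\hat\mu-\mu)(t)=O_P(Mn^{-1/2})-\int g\,d(\hat\mu-\mu). \tag{A.2}$$

The formula for the Kaplan–Meier jumps and the identity in (A.1) give

$$\int g\,d\hat\mu=n^{-1}\sum_{i=1}^n\Delta_i\,(g\hat w)(\hat E_i),\qquad \int g\,d\mu=\mathbb E[\Delta_1\,(gw)(E_1)],$$

where

$$\hat w(t)=J(\hat F_e(t))\frac{1-\hat F_e(t-)}{1-\hat H_e(t-)},\qquad w(t)=J(F_e(t))\frac{1-F_e(t)}{1-H_e(t)},$$

and $g\hat w$ and $gw$ are taken to be zero on $[-M,\infty)$. We show that the hats can be removed from the sum at a cost $O_P(a_n/M)$.

*The residuals.* By (V1) and (A3), there is a random $\rho_n=O_P(a_n)$ such that

$$|\hat E_i-E_i|\le\rho_n(1+|E_i|),\qquad i=1,\dots,n. \tag{A.3}$$

We may work on the event $\rho_n\le1/2$, whose probability tends to one. On it,

$$\tfrac12(1+|E_i|)\le1+|t|\le\tfrac32(1+|E_i|)\quad\text{for all }t\text{ between }E_i\text{ and }\hat E_i. \tag{A.4}$$

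*The weights.* By the mean value theorem, (A.1), (A.3) and (A.4),

$$d_n:=\max_i|H_e(\hat E_i)-H_e(E_i)|=O_P(a_n).$$

The variables $U_i=H_e(E_i)$ are independent and uniform on $[0,1]$, and

$$I(U_i<H_e(t)-d_n)\le I(\hat E_i\le t)\le I(U_i\le H_e(t)+d_n).$$

Averaging over $i$ and using the Kolmogorov–Smirnov bound for the $U_i$ gives $\|\hat H_e-H_e\|_T\le d_n+O_P(n^{-1/2})=O_P(a_n)$. Now $F_e$ and $H_e$ are continuous on $(-\infty,T]$, $H_e(T)<1$, and $J$ is Lipschitz. With (V2) it follows that

$$\|\hat w-w\|_T=O_P(a_n). \tag{A.5}$$

*The sum.* By (A.1), $w(t)$ and $tw'(t)$ are bounded on $(-\infty,T]$. Thus $gw$ is Lipschitz on $\mathbb R$, with a constant $A$ that does not depend on $M$. By (A.3)–(A.5),

$$|(g\hat w)(\hat E_i)-(gw)(E_i)|\le|\hat E_i|\,\|\hat w-w\|_T+A|\hat E_i-E_i|\le O_P(a_n)(1+|E_i|),$$

with one $O_P(a_n)$ factor for all $i$.

The left side vanishes unless $E_i<-M$ or $\hat E_i<-M$. In either case (A.4) gives $|E_i|>M/2>1$, and so $1+|E_i|\le4E_i^2/M$. Since $E_i=\varepsilon_i^0$ when $\Delta_i=1$,

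$$\Big|\int g\,d\hat\mu-n^{-1}\sum_{i=1}^n\Delta_i(gw)(E_i)\Big|\le\frac{O_P(a_n)}M\;n^{-1}\sum_{i=1}^n(\varepsilon_i^0)^2=O_P(a_n/M).$$

The average on the left has i.i.d. terms, mean $\int g\,d\mu$, and variance at most $n^{-1}\|w\|_T^2\,\mathbb E(\varepsilon^0)^2$. By Chebyshev's inequality,

$$\int g\,d(\hat\mu-\mu)=O_P(a_n/M+n^{-1/2}).$$

Insert this in (A.2), and note that $Mn^{-1/2}=a_n/M=a_n^{1/2}n^{-1/4}$. ∎

We turn to the results of Section 3.

**Proof of Proposition 3.4.** By (V1) and (A3), with probability tending to one, $\hat\sigma^0$ is positive on $R_X$ and both $\hat m^0$ and $\hat\sigma^0$ are bounded by a fixed constant. By (2.3), the expression inside the absolute value is then

$$(\hat\alpha-\alpha)\hat m^0(x)+(\hat\beta-\beta)\hat\sigma^0(x).$$

Lemmas A.1 and A.2 show that $\hat\alpha-\alpha$ and $\hat\beta-\beta$ are $O_P(a_n^{1/2}n^{-1/4})$. ∎

**Proof of Theorem 3.1.** Combine Proposition 3.4 with (V3) and (1.3). ∎

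**Proof of Theorem 3.2.** Insert (V4) in Proposition 3.4. The linear terms add up to the stated sum, by the definition of $B$. By (A1), $na_n^3\ge a_n^{-2\gamma}\ge n^{\gamma/2}$ for large $n$, so the remainder in (V4) is $o_P(n^{-1/2})$. The total remainder is thus $O_P(a_n^{1/2}n^{-1/4})$, which is $o_P((na_n)^{-1/2})$ by (1.3). ∎

**Proof of Theorem 3.3.** Fix an interior point $x$. By (A2), $L(F(v|x))$ vanishes for $v$ outside a bounded subinterval of $(-\infty,\tilde T_x]$. Hence $B(\cdot,\cdot|x)$ is bounded. For $r=1,2$, let

$$\psi_r(u)=f_X(u)\sum_{\delta=0,1}\int B^r(z,\delta|x)h_\delta(z|u)\,dz .$$

These functions are $C^2$ by (A3), (A5) and dominated convergence. Fubini's theorem gives $\mathbb E[\xi(Z,\Delta,v|x)|X=x]=0$ for $v\le\tilde T_x$, so $\psi_1(x)=0$. As $K$ has mean zero, the variables $V_i=K_a(x-X_i)B(Z_i,\Delta_i|x)$ satisfy

$$\mathbb EV_i=\int K(u)\psi_1(x-a_nu)\,du=O(a_n^2),\qquad a_n\mathbb EV_i^2=\int K^2(u)\psi_2(x-a_nu)\,du\to s^2(x).$$

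Therefore $(a_n/n)^{1/2}\sum_iV_i$ has mean $O((na_n^5)^{1/2})=o(1)$ and variance tending to $s^2(x)$. Its terms are bounded by a constant times $(na_n)^{-1/2}$, so Lindeberg's theorem applies. Theorem 3.2 completes the proof. ∎

**The example of Remark 3.5.** The failure at the endpoints occurs even without censoring. Let $C=\infty$, let $X$ be uniform on $[0,1]$, and let $Y=X+\varepsilon$, where $\varepsilon$ has the logistic distribution function $\Lambda$. Take $a_n$ and a symmetric $K$ as in (A1), a smooth $L$ supported in $[1/4,3/4]$, $J\equiv1$ and $\tilde T_x=x+2$. Let $m$ be the median, so that $c_0=0$ and $\alpha=1$. Then (A1)–(A7) hold, because the logistic density decays exponentially and each of its derivatives is bounded by a multiple of it.

Put $b=\int|u|K(u)\,du>0$ and $\bar X=\sum_iW_i(0)X_i$. The law of large numbers gives $\bar X=ba_n+o_P(a_n)$ and $\sum_iW_i(0)^2=O_P((na_n)^{-1})$.

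Here $\tilde F(y|0)=\sum_iW_i(0)I(Y_i\le y)$. Given the covariates, its mean is $\Lambda(y-\bar X)+O(a_n^2)$, uniformly in $y$. By symmetrization and Doob's inequality, its expected uniform distance from that mean is at most $4\{\sum_iW_i(0)^2\}^{1/2}$. Since $(na_n)^{-1/2}=o(a_n)$,

$$\tilde F^{-1}(s|0)=\Lambda^{-1}(s)+ba_n+o_P(a_n)\quad\text{uniformly in }s\in[1/4,3/4].$$

Thus $\hat m^0(0)-m^0(0)=ba_n+o_P(a_n)$ and $\hat\sigma^0(0)-\sigma^0(0)=o_P(a_n)$. Proposition 3.4 gives

$$\hat m^T(0)-m^T(0)=ba_n+o_P(a_n).$$

As $na_n^3/\log a_n^{-1}\to\infty$, (V3) and the conclusions of Theorems 3.1 and 3.3 fail at $x=0$.

Finally, $\xi(z,1,v|0)=I(z\le v)-\Lambda(v)$, whence $\mathbb E[B(Z,\Delta|0)|X=u]=u+O(u^2)$. The sum in Theorem 3.2 therefore has mean $ba_n/2+O(a_n^2)$ and variance $O((na_n)^{-1})$ at $x=0$. So $R_n(0)=ba_n/2+o_P(a_n)$, which is not $o_P((na_n)^{-1/2})$. The conclusion of Theorem 3.2, and hence (V4), also fails there.
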